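# Relative-Error Column and Column-Row Approximation by Gaussian Elimination with Averaged Pivots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an $m\times n$ matrix and let $A_k$ be its best rank-$k$ approximation. Drineas, Mahoney and Muthukrishnan showed that, in the time of a Singular Value Decomposition (SVD), one can find a matrix $A'$ built from a few columns of $A$, or from a few columns and rows, such that with high probability

$$\|A-A'\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

We give a short, self-contained proof of both statements. It rests on one lemma: a suitable average of $s$ Gaussian elimination steps lowers the rank of one matrix while multiplying the squared norm of another by at most $1+1/s$. The lemma needs only Pythagoras' theorem and the fact that a minimum is at most a mean. Using it $k$ times selects the columns, and using it $k$ more times selects the rows. The resulting algorithm is deterministic and takes $O(k^2/\varepsilon)$ of each.

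## 1 Introduction

### 1.1 Overview

The columns and rows of a data matrix usually stand for recognizable things, such as documents and words. Its singular vectors mix all of these together. One would therefore like an approximation that is nearly as accurate as the truncated SVD but is assembled from actual columns and rows.

Drineas, Mahoney and Muthukrishnan [8] proved that such approximations can be found efficiently. The difficulty is that $A_k$ may be arbitrarily large compared with $A-A_k$, so leaving even a small fixed fraction of $A_k$ in the error is fatal. Their proof deals with this by showing that a random sample preserves the whole top singular subspace with little distortion.

In this paper we remove $A_k$ from the error by elimination, one dimension at a time. The removal is exact for every choice of nonzero pivots, so it requires no estimate. All that has to be estimated is the effect of the same operations on $A-A_k$.

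### 1.2 Problems and Main Results

**Column-based approximation.** The first problem is to find a matrix $C$, made of a few columns of $A$, for which the projection $CC^+A$ is close to $A$. We write $SVD(A)$ for the standard cost of the SVD of $A$, which is of order $mn\min\{m,n\}$.

**Theorem 1** *Let $A\in\mathbb R^{m\times n}$, $1\le k\le\operatorname{rank}(A)$ and $\varepsilon\in(0,1]$. A deterministic algorithm running in $O(SVD(A))$ time finds a matrix $C$ of at most $k\lceil k/\varepsilon\rceil$ columns of $A$, together with $C^+A$, such that*

$$\|A-CC^+A\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

This implies Theorem 1 of [8], which allows $O(k^2\ln(3/\delta)/\varepsilon^2)$ columns and failure probability $\delta$. Our contribution is the proof, since $O(k/\varepsilon)$ columns are already known to suffice [2, 11]. Three lines of earlier work are relevant.

The first is subspace sampling, or leverage score sampling [8, 9, 17, 19]. In streamlined form it gives the shortest earlier proof that we know. That proof has four parts:

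1. an error bound involving the pseudoinverse of the sampled singular vectors;
2. a lower bound on the smallest singular value of that sample;
3. a variance bound for a sampled matrix product;
4. a conversion of these estimates into a statement with probability $1-\delta$.

In our proof the scalar identity $v^Tz=1$ replaces the first two parts, and the fourth is absent. Of the third, only the case of a single vector remains, and it takes one line.

The second line uses volume sampling [6, 11], or first computes a coarse approximation and then refines it by adaptive sampling [2, 6, 7]. These proofs need determinantal identities or a sparsification theorem, and the two-stage proofs also need a separate analysis of the refinement.

The third line treats one direction at a time. Induction on $k$ appears in the existence proof of Rademacher, Vempala and Wang [16] and in the work of Shyamalkumar and Varadarajan [18]. Magdon-Ismail and Boutsidis [13] repeatedly apply a rank-one column selector to a residual, and obtain a bound with an additive term.

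The work closest to ours, also in this third line, is that of Osinsky [14], which Cortinovis and Kressner [5] randomized. Osinsky turns any rank-$k$ approximation into one that uses exactly $k$ columns. He does so by $k$ oblique rank-one updates, and loses a factor $k+1$ in squared error. We borrow this outline. Our change is to average several pivots within each update, which brings the loss as close to $1$ as desired. It also lets us eliminate an arbitrary row, so no orthonormal basis or orthogonality relation has to be maintained between updates.

**Column-row approximation.** The second problem asks in addition for a matrix $R$, made of a few rows of $A$, and for a small matrix $U$ such that $CUR$ is close to $A$.

**Theorem 2** *Let $A$, $k$ and $\varepsilon$ be as in Theorem 1. A deterministic algorithm running in $O(SVD(A))$ time finds a matrix $C$ of at most $k\lceil 2k/\varepsilon\rceil$ columns of $A$, a matrix $R$ of at most $k\lceil 2k/\varepsilon\rceil$ rows of $A$, and a matrix $U$ of rank at most $k$, such that*

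$$\|A-CUR\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

This implies Theorem 2 of [8], which allows $O(k^2\ln(6/\delta)/\varepsilon^2)$ columns, $O(k^4\ln^3(6/\delta)/\varepsilon^6)$ rows and failure probability $\delta$. There the rows come from a separate theorem on sampled regression. Here they come from a second run of the column algorithm, a device also used in [14].

Boutsidis and Woodruff [3] likewise choose the rows against a rank-$k$ subspace of the span of $C$. With considerably more machinery they reach the optimal $O(k/\varepsilon)$ columns and rows. Our algorithm differs from that of [8, 9], and our $U$ need not be a weighted pseudoinverse of the intersection of $C$ and $R$. The statement of Theorem 2 in [8] does not require that form.

### 1.3 Technical Overview

**Averaged pivots.** Let $v^T$ be a row of a matrix, scaled to unit length. Clearing this row by column operations with pivot $j$ multiplies the matrix on the right by $I-e_jv^T/v_j$. Such a step involves only one pivot column, but it may increase norms. The mean of these steps, with weights $v_j^2$, is

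$$\sum_{j:\,v_j\ne0}v_j^2\left(I-\frac{e_jv^T}{v_j}\right)=I-vv^T .$$

This is an orthogonal projection. It increases no norm, but it may involve every column. An average of $s$ steps is a compromise between the two. It still clears the row exactly, it involves at most $s$ columns, and it can be chosen to increase the squared norm of a given matrix by a factor of at most $1+1/s$.

The separate ingredients are classical. The drop in rank is Wedderburn's rank reduction (see [4]). Replacing a mean by an average of $s$ terms is Maurey's argument [15], which we use in a greedy form like that of Jones [12] and Barron [1]. Frieze, Kannan and Vempala [10] applied such averages to singular vectors. The weights $v_j^2$ are the rank-one case of the probabilities in [9]. Everything we use is proved below.

**Outline of the proofs.** We write $A=A_k+(A-A_k)$ and apply the same averaged steps to both terms. After at most $k$ steps the first term is zero, and the squared norm of the second has grown by a factor of at most $(1+1/s)^k$. What has been subtracted from $A$ is a combination of at most $ks$ of its columns. Taking $s$ near $k/\varepsilon$ gives Theorem 1. The argument uses nothing about $A_k$ except its rank, so it can be applied again to the transpose of its own output. This gives Theorem 2.

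## 2 Preliminaries

We write $e_j$ for the $j$-th standard basis vector, $v_j$ for the $j$-th entry of a vector $v$, and $|v|$ for its Euclidean length. The Frobenius norm is $\|\cdot\|_F$. The pseudoinverse of $C$ is $C^+$. The matrix $CC^+$ is the orthogonal projection onto the column space of $C$, so $\|A-CC^+A\|_F\le\|A-CX\|_F$ for every $X$. A product $CX$ in which $C$ has no columns is zero.

By convexity, $e^{\varepsilon/2}\le1+\varepsilon$ for $\varepsilon\in[0,1]$. As in [8], running times count operations in exact arithmetic.

## 3 The Column-Based Approximation

### 3.1 The Algorithm for Selecting Columns

The input consists of matrices $A,B\in\mathbb R^{m\times n}$ and an integer $s\ge1$. One should think of $B$ as a low-rank approximation to $A$. Start with

$$L=B,\qquad E=A-B,\qquad Y=0\in\mathbb R^{n\times n},$$

and repeat the following round while $L\neq0$.

1. Let $v^T$ be any nonzero row of $L$, scaled to unit length. Put $H=E(I-vv^T)$, and put $y_j=He_j/v_j$ for each $j$ with $v_j\ne0$.

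2. Among these indices choose pivots $j_1,\dots,j_s$ in turn, with repetition allowed, taking $j_i$ to minimize $|y_{j_1}+\dots+y_{j_i}|$. Put
$$z=\frac1s\sum_{i=1}^s\frac{e_{j_i}}{v_{j_i}} .$$

3. Update
$$L\leftarrow L(I-zv^T),\qquad E\leftarrow E(I-zv^T),\qquad Y\leftarrow Y+(z-Yz)v^T .$$

At the end, let $J$ be the set of all pivots chosen. Return the matrix $C$ of columns of $A$ indexed by $J$ and the matrix $X$ of rows of $Y$ indexed by $J$.

### 3.2 Proof of Theorem 1

We first analyze a single round.

**Lemma 1** *For $v$ and $z$ as in steps 1 and 2, the row space of $L(I-zv^T)$ is a proper subspace of the row space of $L$, and*

$$\|E(I-zv^T)\|_F^2\le\left(1+\frac1s\right)\|E\|_F^2 .$$

*Proof.* By construction $v^Tz=1$. The rows of $L-(Lz)v^T$ lie in the row space of $L$, because $v^T$ does. They are all orthogonal to $z$, whereas $v^T$ is not. This proves the first claim.

For the second claim, note that $Hv=0$. Summing over the indices with $v_j\neq0$, we get for every $x\in\mathbb R^m$

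$$\sum_j v_j^2\,|x+y_j|^2=|x|^2+2x^THv+\sum_j|He_j|^2\le|x|^2+\|H\|_F^2 . \tag{1}$$

The weights $v_j^2$ sum to one, and a minimum is at most a mean. So by (1), each choice in step 2 increases the squared length of the running sum by at most $\|H\|_F^2$. The final sum is $sHz$, and hence $|Hz|^2\le\|H\|_F^2/s$.

Since $E=H+Evv^T$ and $v^T(I-zv^T)=0$, we have $E(I-zv^T)=H-(Hz)v^T$. The rows of $H$ are the projections of the rows of $E$ onto the orthogonal complement of $v$. Pythagoras' theorem therefore gives

$$\|E(I-zv^T)\|_F^2=\|H\|_F^2+|Hz|^2\le\left(1+\frac1s\right)\|H\|_F^2\le\left(1+\frac1s\right)\|E\|_F^2 .\qquad∎$$

Iterating the lemma gives the guarantee for the algorithm.

**Theorem 3** *If $\operatorname{rank}(B)\le k$, where $k\geq 1$, the algorithm stops in $O(ksmn)$ time. The matrix $C$ has at most $ks$ columns, the rows of $X$ lie in the row space of $B$, and*

$$\|A-CX\|_F^2\le\left(1+\frac1s\right)^k\|A-B\|_F^2 . \tag{2}$$

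*Proof.* Step 3 multiplies each of $L$, $E$ and $I-Y$ on the right by $I-zv^T$. It therefore preserves the identity

$$A(I-Y)=L+E ,$$

which holds at the start. By Lemma 1, we reach $L=0$ within $\operatorname{rank}(B)$ rounds, and at that point

$$\|A-AY\|_F^2=\|E\|_F^2\le(1+1/s)^k\|A-B\|_F^2 .$$

Every $z$ is supported on $J$, and by Lemma 1 every $v^T$ lies in the row space of $B$. By induction on the update of $Y$, its rows outside $J$ are zero and all its rows lie in the row space of $B$. In particular $AY=CX$, which proves (2).

Each pivot choice, and each rank-one update that produces $H$, $L$ or $E$, takes $O(mn)$ time. We store only the rows of $Y$ indexed by pivots. There are at most $s\operatorname{rank}(B)\le sm$ of these, so a whole round takes $O(smn)$ time. ∎

To prove Theorem 1, let $s=\lceil k/\varepsilon\rceil$ and $\rho=\operatorname{rank}(A)$. If $ks\ge\rho$, let $C$ consist of $\rho$ independent columns of $A$, found by ordinary elimination. The error is then zero. Otherwise apply Theorem 3 with $B=A_k$ to get

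$$\|A-CC^+A\|_F\le\|A-CX\|_F\le e^{k/(2s)}\|A-A_k\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

In both cases $C$ has at most $\min\{ks,\rho\}$ columns. The total work, including the computation of $C^+A$, is one SVD and $O(\rho mn)$ further operations. This is $O(SVD(A))$. ∎

## 4 The Column-Row-Based Approximation

### 4.1 The Algorithm for Selecting Rows, Given Columns

Suppose that $C$ consists of $c$ columns of $A$, and that we have an approximation $CX$ of rank at most $k$.

1. Run the algorithm of Section 3.1 on $A^T$, $(CX)^T$ and $s$. Call its two outputs $R^T$ and $G^T$.

2. Return $R$ and $U=C^+G$.

**Theorem 4** *This algorithm takes $O((c+ks)mn)$ time. The matrix $R$ consists of at most $ks$ rows of $A$, the matrix $U$ has rank at most $k$, and*

$$\|A-CUR\|_F^2\le\left(1+\frac1s\right)^k\|A-CX\|_F^2 . \tag{3}$$

*Proof.* By Theorem 3, $R$ has at most $ks$ rows, and the columns of $G$ lie in the column space of $CX$. Hence $\operatorname{rank}(U)\le\operatorname{rank}(G)\le k$ and $CU=CC^+G=G$. Inequality (3) is now the transpose of (2). Forming $CX$, $C^+$ and $C^+G$ fits within the stated time. ∎

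For an arbitrary set of columns $C$ we may take $X=C^+A$, $k=c$ and $s=\lceil c/\varepsilon\rceil$. This gives $\|A-CUR\|_F\le(1+\varepsilon)\|A-CC^+A\|_F$ with at most $2c^2/\varepsilon$ rows, and so recovers the auxiliary Theorem 3 of [8] as well.

### 4.2 Proof of Theorem 2

Let $s=\lceil2k/\varepsilon\rceil$ and $\rho=\operatorname{rank}(A)$. If $ks\ge\rho$, take $\rho$ independent columns for $C$, take $\rho$ independent rows for $R$, and put $U=C^+A_kR^+$. Then $CUR=A_k$.

Otherwise apply Theorem 3 with $B=A_k$. The rows of $X$ lie in the row space of $A_k$, so $CX$ has rank at most $k$ and Theorem 4 applies to it. By (2) and (3),

$$\|A-CUR\|_F\le\left(1+\frac1s\right)^k\|A-A_k\|_F\le e^{\varepsilon/2}\|A-A_k\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

In both cases we use at most $ks$ columns and $ks$ rows, and $U$ has rank at most $k$. The work is again one SVD and $O(\rho mn)$ further operations. ∎

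## 5 Concluding Remarks

Both parts of the main result of [8] follow from repeated use of Lemma 1. The SVD serves only to supply the starting matrix. Any other rank-$k$ matrix $B$ may be used, with $\|A-B\|_F$ as the benchmark. The method leaves two questions open.

- Each round is charged for $s$ new pivots. Can reusing earlier pivots give the optimal $O(k/\varepsilon)$ columns with an equally short proof?
- Our analysis assumes exact arithmetic. Is there a rule for choosing the row in step 1 that makes the algorithm numerically stable?
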